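\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rema}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\reach}{\mathrm{reach}}
\newcommand{\rconv}{\mathrm{rconv}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The number of points needed to bound the $r$-convexity\\ of compact subsets of $\R^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reach of a set can be tested on pairs of its points, and the $r$-convexity of a planar set can be tested on triples. We show that no fixed number of points tests $r$-convexity in dimension $d\geq 3$. There is a compact set with Lipschitz boundary on which every upper bound for the $r$-convexity that is valid for all compact sets, and that uses $k$ points of the set, has relative error at least of order $k^{-2/(d-2)}$. This holds even if the whole complement is known. The exponent is optimal: every compact set contains $k$ points which, together with one exterior point, give relative error at most $k^{-2/(d-2)+o(1)}$. We also determine, up to absolute constant factors, the logarithm of the worst-case number of points needed for a bound within a factor $\lambda>1$. For fixed $\lambda$, this number is exponential in $d$.
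\end{abstract}

\section{Introduction}

A closed set is convex as soon as it contains the midpoint of each pair of its points. Two classical weakenings of convexity are positive \emph{reach} \cite{federer} and \emph{$r$-convexity} \cite{perkal}, the latter asking that the complement of the set be a union of balls of radius $r$. The reach inherits the two-point test, since it can be expressed through the distances from midpoints to the set (\cite[Lemma~1]{blw}, \cite[Theorem~2]{cotsakis}). Cotsakis \cite{cotsakis} turns this expression into an upper bound for the reach from point cloud data, at a cost that is linear in the dimension for a given number of points. He also bounds the $r$-convexity from above, given points labelled as lying inside or outside the set. That second bound dilates and erodes the whole point cloud, comes with no rate of convergence, and is expensive in high dimension. We ask whether it could be replaced by a test on a few points.
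\smallskip

In the plane it can. Longinetti, Manselli and Venturi \cite[Theorem~4.6]{lmv} prove that a closed planar set is $r$-convex if and only if it contains the $r$-convex hull of each triple of its points; see also \cite{fg} for the role of triangles. In higher dimension, the hull of the vertices of a simplex is studied in \cite{lmv,lnv}, and \cite{lmv} shows that several planar properties fail. We know of no earlier result on how many points replace three. For ordinary convex sets, the closest results are the quantitative theorems of Helly and Steinitz type \cite{bkp,ls}. The statistical literature treats the estimation of $r$-convexity \cite{rcsn} and lower bounds for the estimation of the reach \cite{aamari,bhhk} from random samples. There the error comes from the randomness of the sample, whereas we allow the sampling locations to be chosen with full knowledge of the set.
\smallskip

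Let $N_d(\lambda)$ be the least $k$ such that, for every compact $A\subset\R^d$, the best upper bound for the $r$-convexity that can be deduced from $k$ points of $A$ and any number of points of $A^c$ is within a factor $\lambda$ of the truth (see Definition~\ref{def:k} and Proposition~\ref{prp:valid}). The planar theorem gives $N_2(1)=3$. Our main result is that, for each fixed $d\geq3$,
\begin{equation}\label{eqn:main}
N_d(1+\eta)=\eta^{-(d-2)/2+o(1)}\qquad\text{as }\eta\searrow0 .
\end{equation}
The lower bound comes from a single set with Lipschitz boundary (Theorem~\ref{thm:lower}). It cannot come from a set with $C^1$ boundary, for which $d+1$ points give the exact value (Proposition~\ref{prp:smooth}). The upper bound (Theorem~\ref{thm:upper}) holds with no regularity assumption and is the more difficult half. It is false if the exterior point at which $r$-convexity is tested is prescribed (Remark~\ref{rem:prescribed}), so the proof has to select that point as well. We also show that, for all $d\geq3$ and $\lambda>1$,
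\begin{equation}\label{eqn:uniform}
\log N_d(\lambda)\asymp \log d+d\log\frac{\lambda^2}{\lambda^2-1},
\end{equation}
with absolute implied constants (Theorem~\ref{thm:dimension}). Thus no valid method that is accurate within a fixed factor on all compact sets can avoid an exponential dependence on the dimension. Our upper bounds assert that good sampling locations exist; they do not find these locations for an unknown set.
\smallskip

Section~\ref{sec:definitions} sets up the notation and identifies the best bound obtainable from $k$ points. Section~\ref{sec:limits} contains the main theorems, first in fixed dimension and then in high dimension. The proofs of Proposition~\ref{prp:smooth} and Theorem~\ref{thm:upper} are deferred to Section~\ref{sec:proofs}.

\section{Definitions and preliminary notions}\label{sec:definitions}

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the closed ball, $\#F$ for the cardinality of $F$, and $\delta_S(y)$ for the distance from $y$ to $S$. The sets $A$ and $S$ are always non-empty and compact.

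\subsection{Empty balls and Voronoi cells}

As in \cite[Definition~4 and Lemma~4]{cotsakis}, $\rconv(A)$ is the supremum of the $r\geq0$ such that every point of $A^c$ lies in a closed ball of radius $r$ that misses $A$. The \emph{$r$-convex hull} of $S$ is the complement of the union of the open balls of radius $r$ that miss $S$. The reach of $A$ is the infimum of $\delta_A(p)$ over the points $p$ with two distinct nearest points in $A$. It satisfies $\reach(A)\leq\rconv(A)$ \cite[Proposition~1]{cfp}.

\begin{defi}[The cell of a point]
For $x\in\R^d$, let
$$V_S(x):=\{y\in\R^d:|y-x|\leq\delta_S(y)\}.$$
For $x\notin S$, let $\rho_S(x):=\sup\{\delta_S(y):y\in V_S(x)\}$.
\end{defi}

The cell $V_S(x)$ is closed and convex, and it contains $x$. For $x\in S$ it is the usual Voronoi cell. Each of $\delta_S$, $V_S(x)$ and $\rho_S(x)$ can only decrease when $S$ grows. We often use that $y\mapsto\delta_S(y)^2-|y-p|^2$ is concave for every $p$, being an infimum of affine functions.

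\begin{lemm}\label{lem:basic}
Let $x\notin S$.
\begin{enumerate}
\item[(a)] $\rho_S(x)$ is the supremum of the radii of the closed balls that contain $x$ and miss $S$, and every smaller radius occurs. Hence $\rconv(S)=\inf_{x\notin S}\rho_S(x)$.
\item[(b)] If $\delta_S<R$ on $V_S(x)\cap B(x,R)$, then $\rho_S(x)\leq R$.
\end{enumerate}
\end{lemm}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
If $B(y,r)$ contains $x$ and misses $S$, then $y\in V_S(x)$ and $r<\delta_S(y)$. Conversely, the concave function $\delta_S^2-|\cdot-x|^2$ is positive at $x$, so each point of $V_S(x)$ is a limit of points $y$ with $|y-x|<\delta_S(y)$. For such $y$, the ball $B(y,r)$ contains $x$ and misses $S$ when $r$ is slightly less than $\delta_S(y)$. Smaller radii are obtained by a homothety centered at $x$. This proves~(a).

In~(b), the cell cannot meet the sphere $|y-x|=R$, where it would have $\delta_S\geq R$. By convexity it lies inside that sphere.
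\end{proof}

\subsection{The best bound from $k$ points}

\begin{defi}[$k$-point $r$-convexity]\label{def:k}
For $k\geq1$, let
$$\rconv_k(A):=\inf\{\rho_F(x):F\subseteq A,\ 1\leq\#F\leq k,\ x\notin A\}.$$
For $\lambda\geq1$, let $N_d(\lambda)$ be the least $k$ such that $\rconv_k(A)\leq\lambda\,\rconv(A)$ for all compact $A\subset\R^d$, or $\infty$ if there is no such $k$.
\end{defi}

A \emph{valid rule} assigns to labelled data $(P,Q)$, with $P$ finite and non-empty, a number $U(P,Q)\in[0,\infty]$ such that $U(P,Q)\geq\rconv(A)$ for every compact $A$ that contains $P$ and misses $Q$. The bound in \cite[Theorem~3]{cotsakis} is of this kind, with $P=A\cap\Phi$ and $Q=\Phi\setminus A$ for a locally finite point cloud $\Phi$.

\begin{prop}\label{prp:valid}
The infimum of $U(P,Q)$ over all valid rules $U$, all $P\subseteq A$ with $1\leq\#P\leq k$, and all $Q\subseteq A^c$ is $\rconv_k(A)$. It does not change if $Q$ is required to be a single point.
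\end{prop}

\begin{proof}[Proof of Proposition~\ref{prp:valid}]
The rule $\inf_{x\in Q}\rho_P(x)$ is valid by Lemma~\ref{lem:basic}, and single points $Q$ give the infimum $\rconv_k(A)$. Conversely, let $0<r<\rconv_k(A)$, and let $A'$ be the $r$-convex hull of $P$. Every $x\notin A$ has $\rho_P(x)>r$, so $P\subseteq A'\subseteq A$. Thus $A'$ is consistent with the data, and every valid rule has $U(P,Q)\geq\rconv(A')\geq r$.
\end{proof}

\begin{rema}\label{rem:two}
For the reach, the analogous infimum equals $\reach(A)$ already for $k=2$. This is \cite[Theorem~2]{cotsakis}, with $Q$ the largest open ball in $A^c$ centered at the midpoint of $P$. For $r$-convexity, at least $d+1$ points are needed to obtain any finite bound. Indeed, if $F$ lies in a hyperplane, then $V_F(x)$ contains a ray normal to that hyperplane, and $\rho_F(x)=\infty$. Hence $N_d(\lambda)\geq d+1$.
\end{rema}

Theorem~1 of \cite{cotsakis} states that $\reach(A)=\rconv(A)$ when $\partial A$ is $C^1$-smooth. In that case the minimal number of points is enough.

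\begin{prop}\label{prp:smooth}
Let $d\geq2$, and let $A\subset\R^d$ be a compact set such that $\partial A$ is a $C^1$ hypersurface without boundary. Then $\rconv_{d+1}(A)=\rconv(A)=\reach(A)$.
\end{prop}

\section{Limits of methods for point cloud data}\label{sec:limits}

\subsection{A lower bound in fixed dimension}

\begin{theo}\label{thm:lower}
For each $d\geq3$ there is a compact set $A\subset\R^d$, the closure of an open set with Lipschitz boundary, such that $\rconv(A)=1$ and
\begin{equation}\label{eqn:lower}
\rconv_k(A)\geq\sqrt{1+k^{-2/(d-2)}}\qquad\text{for all }k\geq1.
\end{equation}
Consequently $N_d(1)=\infty$, and $N_d(\lambda)\geq(\lambda^2-1)^{-(d-2)/2}$ for $\lambda>1$.
\end{theo}

In particular, for every $k$ there is an $r>1$ such that $A$ contains the $r$-convex hull of any $k$ of its points, although $A$ is not $r$-convex.

The set is a cylinder over a planar set of the type used in \cite[Example~1]{lmv} to produce a disconnected hull. Its $r$-convexity fails only near a central $(d-2)$-plane. To detect the failure one must block every ball centered on a large part of this plane, and each point of $A$ blocks few of them.

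\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $a_1,a_2,a_3\in\R^2$ be unit vectors with sum $0$. For $u\in\R^2$,
\begin{equation}\label{eqn:triangle}
\max_j\ip{u}{a_j}\geq|u|/2\qquad\text{and}\qquad\min_j\ip{u}{a_j}\leq-|u|/2.
\end{equation}
For $s\geq0$, the set
$$D_j(s):=\{u\in\R^2:|u|^2-1+s(2\ip{u}{a_j}+1)<0\}$$
is the open disc with center $-sa_j$ and radius $\sqrt{s^2-s+1}$. For $s=0$ it is the open unit disc $D$. Define
$$G:=D\cup\bigcup_{j=1}^3D_j(5/3),\qquad A:=\big(B(0,4)\setminus G\big)\times[-2,2]^{d-2}.$$
The closure of $G$ lies in the interior of $B(0,4)$, and $a_1,a_2,a_3\notin G$. The inequality defining $D_j(s)$ is affine in $s$, so $D_j(s)\subseteq G$ for $0\leq s\leq5/3$. By~\eqref{eqn:triangle}, a point $u$ in none of the $D_j(s)$ satisfies $(|u|-1)(|u|-s+1)\geq0$. Therefore
\begin{equation}\label{eqn:core}
u\in D\setminus\bigcup_jD_j(s)\quad\Longrightarrow\quad|u|\leq s-1 .
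\end{equation}
The circles $\partial D_i(5/3)$ and $\partial D_j(5/3)$ cross transversally at $a_m$ and at $\frac23a_m\in D$, where $m$ is the third index. By~\eqref{eqn:core}, outside $B(0,2/3)$ the set $G$ is the union of the three larger discs. So $\partial G$ consists of circular arcs meeting at three transversal corners, and $A$ has Lipschitz boundary.

A point of $A^c$ lies either outside the convex set $B(0,4)\times[-2,2]^{d-2}$, or in an open cylinder over a disc of radius at least $1$ that misses $A$. Hence $\rconv(A)\geq1$. Next, consider a ball of radius $r\in(1,2)$ that contains the origin, and let $(u,v)\in\R^2\times\R^{d-2}$ be its center. The points $(a_j,v)$ belong to $A$. By~\eqref{eqn:triangle}, one of them has squared distance at most $|u|^2-|u|+1$ from the center, and this is less than $r^2$ because $0\leq|u|\leq r$. Thus $\rho_A(0)\leq1$, and $\rconv(A)=1$.

Now let $F\subseteq A$ have at most $k$ points, let $x=(u,v)\notin A$, and suppose that $\rho_F(x)<\lambda$ for some $\lambda\in(1,\sqrt2]$. Then $\rho_A(x)<\lambda$. The discs $D_j(5/3)$ have radius $\sqrt{19}/3>\sqrt2$, so necessarily $u\in D$. Choose $s\in(1,5/3)$ with $s^2-s+1=\lambda^2$. The discs $D_j(s)\subseteq G$ have radius $\lambda$, so none contains $u$, and~\eqref{eqn:core} gives
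$$|u|^2\leq(s-1)^2\leq\lambda^2-1.$$
For every $v'$ with $|v'-v|\leq1$, the ball $B((0,v'),\lambda)$ therefore contains $x$, and so it contains some $(p,q)\in F$. As $|p|\geq1$, we get $|q-v'|^2\leq\lambda^2-1$. Thus $k$ balls of radius $\sqrt{\lambda^2-1}$ cover a unit ball of $\R^{d-2}$, which forces $k(\lambda^2-1)^{(d-2)/2}\geq1$. The right-hand side of~\eqref{eqn:lower} lies in $(1,\sqrt2]$, so~\eqref{eqn:lower} follows.
\end{proof}

\subsection{An upper bound with the same exponent}

\begin{theo}\label{thm:upper}
For each $d\geq3$ there is a constant $C_d$ such that
$$N_d(1+\eta)\leq\eta^{-(d-2)/2}\exp\Big(C_d\sqrt{\log(1/\eta)}\Big)\qquad\text{for }0<\eta\leq1/2.$$
\end{theo}

The proof is given in Section~\ref{sec:proofs}. We do not know whether the subpolynomial factor can be removed. Theorems~\ref{thm:lower} and~\ref{thm:upper} together give~\eqref{eqn:main}, which can be restated as follows.

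\begin{coro}
Fix $d\geq3$. As $k\to\infty$,
$$\sup_A\frac{\rconv_k(A)-\rconv(A)}{\rconv(A)}=k^{-2/(d-2)+o(1)},$$
where the supremum is over the compact sets $A\subset\R^d$ with $0<\rconv(A)<\infty$.
\end{coro}

\begin{rema}\label{rem:prescribed}
Theorem~\ref{thm:upper} does not follow from a statement of Carath\'eodory type about a given point of the hull. Take $A=\{-1,1\}\times[-2,2]^{d-1}$, for which $\rho_A(0)=1$. If $F\subseteq A$ and $\rho_F(0)<\lambda$, then the last step of the previous proof gives $\#F\geq(\lambda^2-1)^{-(d-1)/2}$. The exponent is larger because $\delta_A$ is maximal on a $(d-1)$-dimensional part of $V_A(0)$. The proof of Theorem~\ref{thm:upper} shows that whenever such a flat part is costly, there is another test point, close to $A$, with a thinner cell.
\end{rema}

\subsection{The dependence on the dimension}

Both of our upper bounds apply Helly's theorem separately on small convex pieces, a familiar device in quantitative Helly-type results (compare \cite{bkp,ls}).

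\begin{lemm}\label{lem:helly}
Let $x\notin A$ and $s\in\R$, and let $Q\subseteq B(p,w)$ be compact and convex. If $\delta_A^2<s$ on $Q\cap V_A(x)$, then there is a non-empty $F\subseteq A$ with $\#F\leq d+1$ such that $\delta_F^2<s+w^2$ on $Q\cap V_F(x)$.
\end{lemm}

\begin{proof}[Proof of Lemma~\ref{lem:helly}]
The sets
$$\{y\in Q:|y-x|\leq|y-a|,\ |y-a|^2-|y-p|^2\geq s\},\qquad a\in A,$$
are compact and convex, and by hypothesis they have no common point. By Helly's theorem, the same is true for those indexed by some $F$ with $\#F\leq d+1$. For $y\in Q\cap V_F(x)$, the first condition holds for every $a\in F$, so the second fails for some $a\in F$.
\end{proof}

\begin{theo}\label{thm:dimension}
There is an absolute constant $C$ such that, for all $d\geq3$ and $\lambda>1$,
\begin{equation}\label{eqn:dimension}
\frac12\exp\Big(\frac d{32\lambda^2}\Big)\leq N_d(\lambda)\leq Cd^{7/2}\Big(\frac{\lambda^2}{\lambda^2-1}\Big)^{d/2}.
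\end{equation}
Moreover, \eqref{eqn:uniform} holds.
\end{theo}

\begin{proof}[Proof of Theorem~\ref{thm:dimension}]
A ball of radius $R>1$ in $\R^d$ can be covered by at most $C'd^{5/2}R^d$ unit balls, with $C'$ absolute. This is due to Rogers \cite{rogers} for $d\geq9$, and it follows from the volume bound $(3R)^d$ for $d\leq8$. Given $r>\rconv(A)$, rescale so that $r=1$, and choose $x\notin A$ with $\rho_A(x)<1$. Cover $B(x,\lambda)$ by balls of radius $\sqrt{\lambda^2-1}$, apply Lemma~\ref{lem:helly} with $s=1$ to each, and let $F$ be the union of the resulting sets. Lemma~\ref{lem:basic}(b) gives $\rho_F(x)\leq\lambda$. Letting $r\searrow\rconv(A)$ proves the upper bound.

For the lower bound, let $A$ be a maximal subset of $B(0,2)$ with mutual distances at least $1$. Every closed unit ball that meets $B(0,1)$ meets $A$, so $\rconv(A)\leq1$. Let $k=N_d(\lambda)$ and $\mu>\lambda$. There are $x\notin A$ and $F\subseteq A$ with $\#F\leq k$ and $\rho_F(x)<\mu$. For each unit vector $u$, the ball $B(x+\mu u,\mu)$ meets $F$. In other words, the caps
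$$\Big\{u:\Big\langle u,\frac{a-x}{|a-x|}\Big\rangle\geq\frac{|a-x|}{2\mu}\Big\},\qquad a\in F,$$
cover the unit sphere. At most one $a$ has $|a-x|<1/2$, and its cap has normalized measure at most $1/2$. For a unit vector $e$ and $t\geq0$, the cap $\{\ip ue\geq t\}$ has measure at most $\exp(-dt^2/2)$ \cite[Lemma~2.2]{ball}. Hence $k\exp(-d/(32\mu^2))\geq1/2$, and we let $\mu\searrow\lambda$.

It remains to prove the lower bound in~\eqref{eqn:uniform}. Write $N=N_d(\lambda)$ and $t=1/(\lambda^2-1)$. By Remark~\ref{rem:two}, $\log N\geq\log d$. If $t\geq4$, then Theorem~\ref{thm:lower} gives $\log N\geq\frac{d-2}2\log t\geq\frac d{12}\log(1+t)$. If $t<4$, then $\log(1+t)\leq t\leq5/\lambda^2$, and~\eqref{eqn:dimension} gives $d\log(1+t)\leq160\log(2N)\leq320\log N$.
\end{proof}

For example, fix $m\geq4$. By~\eqref{eqn:dimension}, the best factor that $d^m$ points can guarantee is of order $\sqrt{d/\log d}$ as $d\to\infty$.

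\section{Proofs and auxiliary results}\label{sec:proofs}

We first record a compactness argument that is used twice.

\begin{lemm}\label{lem:limit}
For $h>0$, let $V_h$ be a convex set containing a point $x_h$, where $x_h$ converges as $h\searrow0$. Let $K$ be a compact set containing the limit of every convergent sequence $y_n\in V_{h_n}$ with $h_n\to0$. Then $\sup_{V_h}\delta_K\to0$ as $h\searrow0$.
\end{lemm}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
We have $\delta_K(x_h)\to0$. If the conclusion failed, convexity would provide $\epsilon>0$ and points $y_n\in V_{h_n}$ with $h_n\to0$ and $\delta_K(y_n)=\epsilon$. A subsequence would converge to a point outside $K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:smooth}]
Since $\reach(A)\leq\rconv(A)\leq\rconv_{d+1}(A)$, it suffices to show that $\rconv_{d+1}(A)\leq r$ whenever a point $p$ has two distinct nearest points $a,b\in A$ at distance $r$.

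The unit vector $\nu=(p-a)/r$ is normal to $\partial A$ at $a$, and $|b-a|^2=2r\ip{b-a}\nu$. Let $e_1,\dots,e_d\in\nu^\perp$ be unit vectors forming a regular simplex centered at $0$. Choose points $c_i(h)=a+he_i+o(h)$ in $\partial A$. For small $\epsilon>0$, put
$$F_h:=\{b,c_1(h),\dots,c_d(h)\},\qquad x_h:=a+\epsilon h\nu.$$
For small $h$ we have $x_h\notin A$. As $h\searrow0$, any limit $y$ of points of $V_{F_h}(x_h)$ satisfies
$$\ip{y-a}{e_i}\leq\epsilon\ip{y-a}\nu\quad(1\leq i\leq d),\qquad\ip{y-a}{b-a}\leq r\ip{\nu}{b-a}.$$
The first conditions give $y-a=t\nu+v$ with $t\geq0$, $v\perp\nu$ and $|v|\leq(d-1)\epsilon t$. The last one then gives $|y-a|\leq r+O(\epsilon)$. By Lemma~\ref{lem:limit} and the inequality $\delta_{F_h}\leq|\cdot-c_1(h)|$, we obtain $\limsup_{h\searrow0}\rho_{F_h}(x_h)\leq r+O(\epsilon)$. Now let $\epsilon\searrow0$.
\end{proof}

The rest of the section proves Theorem~\ref{thm:upper}. We fix $d\geq3$, and all constants depend only on $d$. From now on, a \emph{disc} is a closed $(d-1)$-dimensional ball in a hyperplane. We write $\delta=\delta_A$ and $V=V_A$, and we put
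$$X:=\{x\notin A:\rho_A(x)<1\}.$$
For $x\in X$ we have $V(x)\subseteq B(x,1)$, and $\delta<1$ on $V(x)$. Let $\omega(x)$ be the supremum of the radii of the discs contained in $V(x)$.

The next lemma is the dichotomy mentioned in Remark~\ref{rem:prescribed}. Its last step is a packing argument in the manner of Dudley \cite{dudley}, carried out in Minty's coordinates for monotone maps \cite{minty}.

\begin{lemm}\label{lem:flat}
There are constants $\kappa_0,C>0$ with the following property. Let $x\in X$ and $0<\ell\leq\sigma\leq\kappa\leq\kappa_0$. Suppose that $V(x)$ contains a disc $\Delta$, with center $z$ and radius $\sigma$, on which $\delta^2\geq1-\kappa\sigma$. Then at least one of the following holds.
\begin{enumerate}
\item[(i)] There is $\tilde x\in X$ with $\omega(\tilde x)\leq\sigma/4$.
\item[(ii)] There is $F\subseteq A$ with $\#F\leq C(\kappa/\sigma)^{d-1}(\sigma/\ell)^{d-2}$ such that $\delta_F^2<1+\ell^2$ on $B(z,\sigma/4)$.
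\end{enumerate}
\end{lemm}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Take $\kappa_0=1/100$, and put $\tau:=\kappa\sigma\geq\sigma^2$. Use coordinates $y=(y',y_d)\in\R^{d-1}\times\R$ in which $z=0$ and $\Delta\subset\{y_d=0\}$. Let
$$\Sigma:=\{y:|y'|\leq\sigma/2,\ |y_d|\leq\tau\}.$$
Since $\delta$ is $1$-Lipschitz, $1-2\tau\leq\delta<1+\tau$ on $\Sigma$. Call $a\in A$ \emph{upper} if $a_d\geq3/4$, and \emph{lower} if $a_d\leq-3/4$.
\smallskip

\emph{Step 1: a nearest point $a$ of $y\in\Sigma$ satisfies $|a'-y'|\leq6\kappa$, and is upper or lower.}
Let $q\in\Delta$ be obtained by moving $(y',0)$ a distance $\sigma/2$ in the direction of $a'-y'$ (in any horizontal direction if $a'=y'$). As $|(y',0)-a|\leq1+2\tau$,
$$1-\tau\leq|q-a|^2\leq(1+2\tau)^2-\sigma|a'-y'|+\sigma^2/4.$$
Hence $\sigma|a'-y'|\leq6\tau$. It follows that $|a_d-y_d|^2\geq(1-2\tau)^2-36\kappa^2$, and so $|a_d|\geq3/4$.
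\smallskip

\emph{Step 2: if $y\in\Sigma$ has $y_d\leq0$ and has an upper nearest point $a$, then $y\in V(x)$.}
Otherwise $|y-a|<|y-x|$, whereas $|q-a|\geq|q-x|$ for all $q\in\Delta$. With $m:=x-a$, this gives $\ip{q-y}m>0$ for all $q\in\Delta$. Taking $q$ at distance $\sigma/2$ from $y^0:=(y',0)$ in the direction of $-m'$, we get $|y_d|\,m_d>\sigma|m'|/2$. So $m_d>0$ and $|m'|\leq2\kappa m_d$. By Step~1,
$$\ip m{a-y^0}\geq m_d\,(3/4-12\kappa^2)>0.$$
Thus $|x-y^0|>|a-y^0|$, which contradicts $y^0\in V(x)$.
\smallskip

\emph{Step 3: the set lies on both sides of $\Delta$.}
Call $y\in\Sigma$ \emph{central} if $\delta(y)<1$ and $y$ has both an upper and a lower nearest point. We claim that every vertical line meeting $\Sigma$ contains a central point.

Reflecting if necessary, assume that $y^0=(y',0)$ has an upper nearest point, and let $y^1:=(y',-\tau)$. Every upper $a$ satisfies
$$|y^1-a|^2\geq|y^0-a|^2+3\tau/2\geq1+\tau/2.$$
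So $y^1$ has no upper nearest point, as Step~2 would then give $\delta(y^1)<1$. The points of the segment $[y^0,y^1]$ with an upper nearest point, and those with a lower one, thus form two non-empty closed sets that cover the segment. These sets have a common point, which is central by Step~2. This proves the claim.

Let $y$ be central, and move along its vertical line within $\{|y_d|\leq1/2\}$. Moving up decreases the distance to every upper point, and moving down decreases the distance to every lower point. In particular,
\begin{equation}\label{eqn:covered}
\delta<1\quad\text{on }B(0,\sigma/2).
\end{equation}

\emph{Step 4: a thin Voronoi cell gives} (i).
Let $y$ be central with $|y'|\leq\sigma/4$, let $a$ be a nearest point of $y$, and let $\Lambda$ be the line through $a$ and $y$. Suppose that $V(a)\cap B(a,1)$ lies within distance $\sigma/8$ of $\Lambda$. Put
$$K:=\{q\in V(a):\ip{q-a}{y-a}\geq0\}.$$
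Suppose that some $q\in K$ has $|q-a|=1$. Then its projection onto $\Lambda$ and the point $y$ lie on the same side of $a$, both at a distance in $[1-2\tau,1]$ from $a$. Hence
$$|q|\leq|y|+2\tau+\sigma/8\leq3\sigma/8+3\tau\leq\sigma/2.$$
Since $\delta(q)=|q-a|=1$, this contradicts~\eqref{eqn:covered}. By convexity, $K$ is a compact subset of the interior of $B(a,1)$.

For $0<h<1$, the point $x_h:=a+h(y-a)$ is not in $A$. Each $q\in V(x_h)$ satisfies $|q-x_h|\leq\delta(q)\leq|q-a|$, and hence $\ip{q-a}{y-a}\geq0$. All limits of such points as $h\searrow0$ therefore lie in $K$. By Lemma~\ref{lem:limit}, for small $h$ the cell $V(x_h)$ lies in a ball about $a$ of radius less than $1$, and within $\sigma/4$ of $\Lambda$. The first fact gives $x_h\in X$. Since $d\geq3$, every disc has a diameter orthogonal to $\Lambda$, so the second gives $\omega(x_h)\leq\sigma/4$.
\smallskip

\emph{Step 5: otherwise} (ii) \emph{holds.}
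We may now assume, by convexity, that for every pair $(y,a)$ as in Step~4 the set $V(a)\cap B(a,1)$ contains a point at distance exactly $\sigma/8$ from $\Lambda$. For as long as possible, select central points $y^{(1)},y^{(2)},\dots$ in $\{|y'|\leq\sigma/4\}$, with upper nearest points $a^{(1)},a^{(2)},\dots$, such that
\begin{equation}\label{eqn:greedy}
|y^{(i)}-a^{(j)}|^2>\delta(y^{(i)})^2+\ell^2\qquad\text{for all }j<i.
\end{equation}
Let $T_i\subseteq V(a^{(i)})$ be the triangle spanned by $y^{(i)}$, $a^{(i)}$ and a point as just described. Its area is at least $\sigma/32$. By Step~1, it lies within $O(\kappa)$ of the vertical axis. Define the triangles
$$S_i:=a^{(i)}+\tfrac12\big(y^{(i)}+T_i\big).$$

We claim that these are more than $\ell$ apart. Let $j<i$, $p\in\frac12(y^{(i)}+T_i)$ and $\tilde p\in\frac12(y^{(j)}+T_j)$. The affine function $f:=|\cdot-a^{(j)}|^2-|\cdot-a^{(i)}|^2$ is non-negative on $T_i$, and it exceeds $\ell^2$ at $y^{(i)}$ by~\eqref{eqn:greedy}. So $f(p)>\ell^2/2$. Also $f(\tilde p)\leq0$, because $\tilde p\in V(a^{(j)})$. Therefore
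$$\big|(p+a^{(i)})-(\tilde p+a^{(j)})\big|^2\geq4\ip{p-\tilde p}{a^{(i)}-a^{(j)}}=2\big(f(p)-f(\tilde p)\big)>\ell^2.$$

The $\ell/2$-neighbourhoods of the $S_i$ are thus disjoint, and each has volume at least a constant times $\sigma\ell^{d-2}$. They all lie in a vertical cylinder of radius $O(\kappa)$ and height $O(1)$. So the selection stops after $O(\kappa^{d-1}\sigma^{-1}\ell^{2-d})$ steps. At that stage, each central $y$ with $|y'|\leq\sigma/4$ has squared distance less than $1+\ell^2$ from some $a^{(j)}$.

Repeat the selection with lower nearest points, and let $F$ consist of all the upper and lower points selected. Moving along vertical lines as in Step~3 gives~(ii).
\end{proof}

To apply Lemma~\ref{lem:flat} we need discs. A thin convex set contains them everywhere except near its rim.

\begin{lemm}\label{lem:rim}
Let $w>0$ and $L\geq1$. Let $Z\subset\R^d$ be a compact convex set of diameter at most $\sqrt d\,Lw$ that contains no ball of radius greater than $w/(2d)$. There is a set $Z_0\subseteq Z$, covered by $O(L^{d-2})$ balls of radius $w$, such that each $y\in Z\setminus Z_0$ is within $w$ of the center of a disc of radius $\sigma:=8dw$ contained in $Z$.
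\end{lemm}

\begin{proof}[Proof of Lemma~\ref{lem:rim}]
By John's theorem, a convex body lies in the $d$-fold enlargement of an ellipsoid that it contains (see \cite{ball}). Hence $Z$ lies between two parallel hyperplanes at distance $w$; this is also true if $Z$ has empty interior. Let $Z'$ be the orthogonal projection of $Z$ onto one of them, and let $\partial Z'$ be its boundary in that hyperplane. Let $Z_0$ be the set of points of $Z$ that project to within $d\sigma$ of $\partial Z'$. The nearest point map onto $Z'$ is $1$-Lipschitz, and it sends a $(d-2)$-sphere of radius $O(Lw)$ onto $\partial Z'$. This gives the covering of $Z_0$.

If $y\in Z\setminus Z_0$, then $Z'$ contains a regular $(d-1)$-simplex of inradius $\sigma$ centered at the projection of $y$. Lift its vertices to points of $Z$. The projection maps the simplex spanned by the lifts bijectively onto the regular one, without increasing distances. So the lifted simplex contains a disc of radius $\sigma$ whose center has the same projection as $y$. That center is within $w$ of $y$.
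\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $\rconv(A)<\infty$. Take any $r>\rconv(A)$ and rescale so that $r=1$; then $X\neq\emptyset$. It suffices to find $x\notin A$ and $F\subseteq A$ of the stated size with $\rho_F(x)\leq1+\eta$.

Let $J\geq3$ and $L\geq4d^2$ be integers, to be chosen at the end, and put $\ell:=L^{-J}$. Let $\omega_*:=\inf_X\omega$. Choose $x\in X$ with $\omega(x)<\ell$ if $\omega_*<\ell$, and with $\omega(x)<2\omega_*$ otherwise. In the first case, $V(x)$ contains no disc of radius $\sigma\geq\ell$. In the second, any disc in $V(x)$ has radius $\sigma$ with $\sigma/4<\omega_*$. So \emph{whenever Lemma~\ref{lem:flat} applies to this $x$ and $\ell$, alternative} (ii) \emph{holds}.

Say that a non-empty finite set $F\subseteq A$ \emph{settles} a cube $Q$ if $\delta_F^2<1+d\ell^2$ on $Q\cap V_F(x)$. This property persists when $F$ grows. A cube of \emph{level} $j$ is a closed cube of the standard grid of side $L^{-j}$. A cube $Q$ of side $W$ is \emph{active} if $\delta^2\geq1-dW^2$ at some point of $Q\cap V(x)$. By Lemma~\ref{lem:helly}, a cube that is inactive, or that has level $J$, is settled by $d+1$ points.
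\smallskip

Consider an active cube $Q$ of level $j$, where $2\leq j<J$. Let $W$ be its side, and let $w:=W/L$ be the side of its $L^d$ children. Put
$$Z:=\conv\{y\in Q\cap V(x):\delta(y)^2\geq1-dW^2\}\subseteq Q\cap V(x).$$
Every active child meets $Z$. Since $\delta^2-|\cdot-p|^2$ is concave for the center $p$ of $Q$, we have
$$1-\tau\leq\delta^2<1\quad\text{on }Z,\qquad\text{where }\tau:=2dW^2.$$
The function $\delta$ decreases at unit speed in the direction of a nearest point, so $Z$ contains no ball of radius greater than $\tau$. As $W\leq L^{-2}$, we have $\tau\leq2dw/L\leq w/(2d)$, and Lemma~\ref{lem:rim} applies.

At most $C_1L^{d-2}$ children meet $Z_0$. Any other active child lies in $B(z,(1+\sqrt d)w)\subseteq B(z,\sigma/4)$, where $z$ is the center of a disc of radius $\sigma=8dw\geq\ell$ contained in $Z$. The number $\kappa:=\tau/\sigma$ satisfies
$$\kappa=\frac{LW}4\leq\frac1{4L}\leq\kappa_0,\qquad\frac\kappa\sigma=\frac{L^2}{32d}\in[1,L^2].$$
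By Lemma~\ref{lem:flat}(ii), such a child is settled by $O(L^{2d}(w/\ell)^{d-2})$ points. Altogether,
\begin{equation}\label{eqn:cost}
O\big(L^{3d}\,L^{(J-j)(d-2)}\big)
\end{equation}
points settle all the children of $Q$, apart from at most $C_1L^{d-2}$ active ones.
\smallskip

Start with the cubes of level $2$ that meet $B(x,2)$, of which there are at most $(5L^2)^d$. Settle the inactive ones, treat the active ones as above, and repeat with the children that remain. At most $(5L^2)^d(C_1L^{d-2})^{j-2}$ active cubes are treated at level $j$. Each costs at most~\eqref{eqn:cost}, also when $j=J$. The union $F$ of all the points used therefore satisfies
$$\#F\leq C_2^{\,J}\,L^{5d}\,L^{J(d-2)},$$
and $\delta_F^2<1+d\ell^2$ on $B(x,2)\cap V_F(x)$. By Lemma~\ref{lem:basic}(b), $\rho_F(x)\leq\sqrt{1+d\ell^2}\leq1+d\ell^2$.

Finally, put $u:=\sqrt{\log(1/\eta)}$ and $L:=\lceil e^u\rceil$, and let $J$ be the least integer with $dL^{-2J}\leq\eta$. For small $\eta$ we have $L\geq4d^2$, $J\geq3$, $J=O(u)$ and $L^J\leq L\sqrt{d/\eta}$. Hence $\rho_F(x)\leq1+\eta$ and $\#F\leq\eta^{-(d-2)/2}e^{O(u)}$. The remaining values of $\eta\leq1/2$ are covered by enlarging $C_d$, since $N_d$ is non-increasing.
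\end{proof}

\end{document}
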